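# Covariate Shift under Linear Dimension Reduction: When Is It Robust?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariate shift can disappear when the covariates are mapped to a space of lower dimension. We ask for which pairs of source and target distributions it survives *every* linear map. We answer the question for positive analytic densities with exponential tails in five or more dimensions, assuming that the posterior class probability is constant in at least one direction. Apart from trivial cases, there are exactly two families. In the first, the posterior is logistic and the density ratio is elliptically symmetric. The second is built from theta functions and their degenerate forms, and involves two normal components with variances in the ratio three to one. In both families the class priors do not change. Hence any change of the class priors forces some linear reduction to destroy covariate shift. For a probit posterior, so does any change of the covariate distribution.

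## 1 Introduction

Class prior estimation is the task of inferring the class proportions in an unlabelled target dataset with the help of a labelled source dataset. It requires an assumption on what the two distributions have in common. The two standard choices are the following (Moreno-Torres et al. [12]):

- Prior probability shift: The distributions of the covariates within the classes are unchanged.
- Covariate shift: The posterior class probabilities are unchanged.

Tasche [14] pointed out a difference between them. Prior probability shift survives any transformation of the covariates, whereas covariate shift need not. He proved that a given transformation preserves covariate shift for all absolutely continuous targets if and only if it is statistically sufficient.

That theorem fixes the transformation and lets the target vary. In applications there is usually one target, and it is the transformation that varies. It may be a choice of components, a random projection or an imperfectly estimated linear score. We therefore ask:

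*For which pairs of source and target distributions is covariate shift preserved by all linear maps of the covariates?*

Earlier work on a fixed pair concerns individual transformations. Johansson et al. [9] observed that non-invertible representations can destroy covariate shift. Tasche [15] gave a conditional covariance criterion for its preservation. In causal inference, D'Amour and Franks [6] and Clivio et al. [5] used a similar criterion to find valid linear scores for Gaussian covariates in generalised linear models. We are not aware of a description of the pairs for which all linear maps are valid.

We give such a description under a regularity assumption, for posteriors that admit at least one proper sufficient linear reduction. This covers generalised linear models, multi-index models and models with a redundant covariate. No parametric form is assumed for the covariate distributions or for the link function. Besides trivial pairs, we find one logistic family and one exceptional family. Neither allows the class priors to change.

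Section 2 describes the setting, and Section 3 presents the two families. In Section 4 we prove that there are no others (Theorem 1). Section 5 discusses the theorem and its limits, Section 6 applies it to class prior estimation, and Section 7 concludes.

## 2 Assumptions and Notation

As in [14], we consider binary classification at population level.

### 2.1 Setting

**Assumption 1.** The source distribution $P$ and the target distribution $Q$ are probability measures on a measurable space $(\Omega,\mathcal A)$. The classes are given by an event $A_1$ and its complement $A_0$, and $X:\Omega\to\mathbb R^d$ is the vector of covariates. There are strictly positive functions $p_i,q_i$, $i\in\{0,1\}$, with
$$P[A_i\cap\{X\in B\}]=\int_B p_i,\qquad Q[A_i\cap\{X\in B\}]=\int_B q_i$$
for all Borel sets $B$. For some $\delta>0$, these functions extend holomorphically to $\{x\in\mathbb C^d:|\operatorname{Im}x|<\delta\}$ and are $O(e^{-\delta|x|})$ there. With $p=p_0+p_1$ and $q=q_0+q_1$, covariate shift holds:
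$$g:=p_1/p=q_1/q .$$

*Interpretation.* The covariate densities are $p$ and $q$, and $g$ is the common posterior probability of class 1. The regularity conditions hold, for instance, if $p$ and $q$ are finite normal mixtures and $g$ comes from a logit model, a probit model or a neural network with tanh units and logistic output.

**Definition 1.** A linear map $L$ on $\mathbb R^d$ *preserves covariate shift* if $P[A_1\,|\,\sigma(LX)]=Q[A_1\,|\,\sigma(LX)]$. The shift is *linearly robust* if every $L\ne0$ preserves covariate shift. It is *trivial* if $p=q$ or $g$ is constant.

Trivial shifts are linearly robust and have equal class priors. We exclude $L=0$ so that equality of the priors is not part of the definition.

### 2.2 Reformulation in Terms of Flats

Put $f=(p,q)$ and write $[a,b]=a_1b_2-a_2b_1$ for $a,b\in\mathbb R^2$. We call a flat (affine subspace) $F\subset\mathbb R^d$ *balanced* if
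$$\Big[\int_F f,\int_F gf\Big]=\int_Fp_0\int_Fq_1-\int_Fp_1\int_Fq_0=0. \tag{1}$$
The joint densities of $LX$ and the class are obtained by integrating over the fibres of $L$, and they are continuous. Hence $L$ preserves covariate shift if and only if all translates of its kernel are balanced. The whole space is balanced if and only if $P[A_1]=Q[A_1]$. Invertible affine changes of coordinates affect neither Assumption 1 nor balancedness.

By Cauchy's estimates, all derivatives of the densities decay exponentially. Thus their moments over flats are smooth functions of the flat, and analytic functions of its offset when the direction is fixed. The phrase 'by analyticity' will refer to two facts about analytic functions on a connected open set. Such a function is zero if it vanishes on a non-empty open subset, and a product is zero only if one factor is zero.

## 3 Covariate Shift Can Be Robust

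We write $x=(z,w)\in\mathbb R\times\mathbb R^{d-1}$. In both examples, the parameters are understood to be such that Assumption 1 holds.

**Example 1 (logistic type).** Let
$$(p_i,q_i)(x)=\big(a_ie^{\lambda z}+b_ie^{-\lambda z}\big)\,\Phi(|x|^2),\qquad i\in\{0,1\}, \tag{2}$$
where $\lambda>0$, $a_i,b_i\ge0$, $a_0b_1\ne a_1b_0$, and $\Phi$ takes values in $(0,\infty)^2$. Then $q/p$ is a function of $|x|$, and
$$g(x)=g_-+\frac{g_+-g_-}{1+e^{-2\lambda(z-\bar z)}} \tag{3}$$
for some $g_-,g_+\in[0,1]$ and $\bar z\in\mathbb R$. This is a logistic posterior, possibly with label noise.

Let $x_0=(z_0,w_0)$ be the point of a flat $F$ nearest to the origin. The reflection $x_0+h\mapsto x_0-h$ of $F$ preserves $|x|$. Therefore
$$\int_F(p_i,q_i)=\big(a_ie^{\lambda z_0}+b_ie^{-\lambda z_0}\big)\int_{F-x_0}\cosh(\lambda h_1)\,\Phi(|x_0|^2+|h|^2)\,dh .$$
The two vectors obtained for $i=0,1$ are parallel, so every flat is balanced.

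A special case is the binormal model with class-conditional distributions $\mathcal N(\pm\mu,I)$ under $P$ and $\mathcal N(\pm s\mu,sI)$ under $Q$, with unchanged priors. Mixing over $s>0$ gives the normal variance-mean mixtures of Barndorff-Nielsen et al. [2]. ∎

**Example 2 (theta type).** Let
$$(p_i,q_i)(x)=u_i(z)\Big(\mathbf a\,e^{-|w|^2}+\mathbf b\,\theta(z)\,e^{-3|w|^2}\Big),\qquad i\in\{0,1\}, \tag{4}$$
with linearly independent $\mathbf a,\mathbf b\in\mathbb R^2$. Put $K(\zeta,\zeta')=u_0(\zeta)u_1(\zeta')-u_1(\zeta)u_0(\zeta')$. We say that the shift is of theta type if, for some odd function $\psi$,
$$K(z-t,z+t)=\theta(z)\,\psi(t)\qquad\text{for all } z,t\in\mathbb R. \tag{5}$$

If $z$ is constant on a flat $F$, then so is $g$, and $F$ is balanced. Otherwise the slices $F\cap\{z=\zeta\}$ are parallel flats. Their squared distance $r(\zeta)$ from the $z$-axis is a polynomial of degree at most two. Integrating (4) over the slices shows that the determinant in (1) is a non-zero multiple of
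$$\iint K(\zeta,\zeta')\,\theta(\zeta')\,e^{-r(\zeta)-3r(\zeta')}\,d\zeta\,d\zeta'. \tag{6}$$
The integral converges absolutely because $u_i$ and $\theta u_i$ are linear combinations of $p_i(\cdot,0)$ and $q_i(\cdot,0)$.

Substitute $\zeta=s-3t$ and $\zeta'=s+t$. The exponent becomes an even function of $t$. By (5), the remaining factor is $\theta(s-t)\theta(s+t)\psi(2t)$, which is odd in $t$. So again every flat is balanced.

An elementary solution of (5) is
$$u_0(z)=e^{-z^2},\qquad u_1(z)=e^{-z^2}\cosh z,\qquad \theta(z)=e^{-2z^2}\sinh z,\qquad \psi=2\theta .$$
It gives a source in which class 0 is normal and class 1 is a mixture of two normal distributions, with the target density $q(x)=p(x)\,(1+e^{-2|x|^2}\sinh z)$.

A solution in theta functions is
$$u_i(z)=\sum_{n\equiv i\ (\mathrm{mod}\ 2)}e^{-n^2-(z-n)^2},\qquad \theta(z)=\psi(z)=\sum_{k\text{ odd}}(-1)^{(k-1)/2}e^{-k^2/2-(2z-k)^2/2}.$$
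To verify (5), index the double series for $K$ by the sum and the difference of the two summation indices. Here the source covariates can be taken to be a noisy observation of a random integer, whose parity is the class. ∎

Equation (5) is a form of the addition theorem of the Weierstrass sigma function. Its solutions were studied by Rochberg and Rubel [13] and Bonk [4]. We do not need their results.

## 4 Characterisation of Linear Robustness

We now show that the two examples exhaust the possibilities. The lemmas and propositions of this section are proved under the following assumption.

**Assumption 2.** Assumption 1 holds with $d\ge5$, and the shift is non-trivial. The posterior $g$ is constant in some direction. All lines and all three-dimensional flats are balanced.

The proof has two stages. First we slightly tilt the lines on which $g$ is constant, and deduce that the densities are symmetric about an axis. Then we use the differential equation that line integrals of such functions satisfy.

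### 4.1 Symmetry about an Axis

**Lemma 1.** *For a line $t\mapsto x+tv$, put $m_k=\int t^kf(x+tv)\,dt$ and $n_k=\int t^k(gf)(x+tv)\,dt$. Then*
$$[m_0,n_0]=0,\qquad [m_0,n_2]-2[m_1,n_1]+[m_2,n_0]=0. \tag{7}$$

*Proof.* The first identity is (1). For the second, let
$$D(x,x')=[f(x),f(x')]\,\big(g(x')-g(x)\big).$$
The integral of $D$ over $F\times F$ is twice the determinant in (1). For a unit vector $v$ and $y\perp v$, put
$$C(v,y)=\iint(s-t)^2D(y+sv,y+tv)\,ds\,dt .$$
This is twice the second expression in (7), so it suffices to show $C=0$. The Fourier transform of $C(v,\cdot)$ at $\xi\perp v$ is
$$\widehat C(v,\xi)=\int_{\mathbb R^d}\int_{\mathbb R}e^{-i\xi\cdot x}\,r^2\,D(x,x+rv)\,dr\,dx ,$$
which is continuous and even in $v$. If $S\subset\xi^\perp$ is a three-dimensional subspace, polar coordinates in $S$ give
$$\int_{v\in S,\,|v|=1}\widehat C(v,\xi)\,dv=2\int_{S^\perp}e^{-i\xi\cdot y}\Big(\iint_{(y+S)^2}D\Big)\,dy=0 .$$
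By Funk's theorem, an even continuous function on the 3-sphere is zero if its integrals over all great 2-spheres are zero (Helgason [8], Chapter III). Since $\dim\xi^\perp\ge4$, it follows that $\widehat C=0$. ∎

Choose coordinates $x=(y,t)\in\mathbb R^{d-1}\times\mathbb R$ such that $g=g(y)$, and let $\mu_k(y)=\int t^kf(y,t)\,dt$. In Lemmas 2 and 3, primes and superscripts $(l)$ denote derivatives in an arbitrary direction $e\in\mathbb R^{d-1}$. For the line $t\mapsto(y+\varepsilon te,t)$, we have the asymptotic Taylor expansions
$$m_k\sim\sum_{l\ge0}\frac{\varepsilon^l}{l!}\,\mu_{k+l}^{(l)},\qquad n_k\sim\sum_{l\ge0}\frac{\varepsilon^l}{l!}\,(g\mu_{k+l})^{(l)}. \tag{8}$$
The identities (7) do not change if a constant is subtracted from $g$.

**Lemma 2.** *The ratio $\beta$ of the second component of $\mu_0$ to its first component is not constant.*

*Proof.* Let $R_k(y)=\int t^k(q-p)(y,t)\,dt$. Functions with exponential tails are determined by their moments, and $p\ne q$. Hence there is a smallest $n$ such that $R:=R_n$ is not the zero function. Both components of $\mu_0$ integrate to one, so we have to show $n=0$.

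Suppose $n\ge1$ and fix $y$. In (7), replace $f$ by $(p,q-p)$ and $g$ by $g-g(y)$. For $k\le n$, the second components of $m_k$ and $n_k$ are then $O(\varepsilon^{n-k})$. The first component of $n_k$ is $O(\varepsilon)$. The coefficient of $\varepsilon^n$ in the first identity of (7) therefore gives
$$(gR)^{(n)}=gR^{(n)}.$$
For $n=1$ this says $g'R=0$ for all $e$, which is impossible by analyticity.

For $n\ge2$, the coefficient of $\varepsilon^{n-2}$ in the second identity gives $(gR)^{(n-2)}=gS$, where $S=R^{(n-2)}$. Both relations hold for all $y$. They imply $(gS)''=gS''$, and hence $(g'S^2)'=0$. Along a line with direction $e$, the function $S$ tends to zero and $g$ is bounded. So the constant value of $g'S^2$ on the line is zero.

Choose $e$ with $g'\not\equiv0$. Then $S\equiv0$ by analyticity. Thus $R$ is a polynomial on each line with direction $e$. As it tends to zero, $R\equiv0$, a contradiction. ∎

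**Lemma 3.** *The posterior $g$ depends on a single linear function of $y$. There is an affine function $c$ with $\mu_1=c\mu_0$. Moreover, $[\mu_0,\mu_2]\not\equiv0$.*

*Proof.* *Step 1: Three identities.* The coefficient of $\varepsilon$ in the first identity of (7) is $g'[\mu_0,\mu_1]$. By analyticity, $\mu_1=c\mu_0$ with an analytic function $c$. Define the central moments
$$\Gamma=\int(t-c)^2f\,dt,\qquad\Theta=\int(t-c)^3f\,dt .$$
Then $\mu_2=\Gamma+c^2\mu_0$ and $\mu_3=\Theta+3c\Gamma+c^3\mu_0$.

At a given point $y$ we may assume $c=0$ and $g=0$, by translating $t$ and subtracting a constant from $g$. By (8), $m_1$ and $n_1$ are then $O(\varepsilon)$, and
$$m_0=(1+\varepsilon c')\mu_0+O(\varepsilon^2),\qquad n_2=\varepsilon g'\Theta+O(\varepsilon^2),$$
$$n_0=\frac{\varepsilon^2}{2}\big(2g'\Gamma'+g''\Gamma\big)+\frac{\varepsilon^3}{6}\Big(3g'(\Theta''+3c''\Gamma+6c'\Gamma')+3g''(\Theta'+3c'\Gamma)+g'''\Theta\Big)+O(\varepsilon^4).$$
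Take the coefficient of $\varepsilon$ in the second identity of (7), and those of $\varepsilon^2$ and $\varepsilon^3$ in the first. We obtain in turn
$$[\mu_0,\Theta]=0, \tag{9a}$$
$$2g'[\mu_0,\Gamma']+g''[\mu_0,\Gamma]=0, \tag{9b}$$
$$g'[\mu_0,\Theta''+3c''\Gamma]+g''[\mu_0,\Theta']=0. \tag{9c}$$
In (9a), a factor $g'$ was removed by analyticity. Both (9a) and (9b) were used to simplify (9c). The three identities do not depend on our normalisation, so they hold for all $y$ and $e$.

*Step 2: The posterior.* Suppose $[\mu_0,\Gamma]\equiv0$. Then $\Gamma$ is a positive function times $\mu_0$, and (9b) gives $g'\beta'=0$ for all $e$. By analyticity this contradicts Lemma 2. Hence $[\mu_0,\mu_2]=[\mu_0,\Gamma]$ is non-zero on a dense open set.

Take a point of this set with $\nabla g\ne0$. Near this point, (9b) shows that the Hessian of $g$ vanishes on the tangent spaces of the level sets. So the level sets are pieces of hyperplanes. By analyticity, $g$ is constant on the whole hyperplanes. Those belonging to different values of $g$ are disjoint and therefore parallel. Using analyticity again, we conclude that $g=g(z)$, where we may take $z$ to be the first coordinate of $y$.

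*Step 3: The function $c$.* Let $J$ be an open interval on which $dg/dz\ne0$. Put $\omega=|dg/dz|^{1/2}$ and $U=J\times\mathbb R^{d-2}$. By (9a), on $U$ we can write
$$\omega\Gamma=(G,\ \beta G+\Delta),\qquad\omega\Theta=\gamma\,(1,\beta),$$
where $G>0$ and $\Delta\not\equiv0$. If $e$ has a non-zero $z$-component, then $g''/g'=2\omega'/\omega$. Thus (9b) and (9c) become $[\mu_0,(\omega\Gamma)']=0$ and $[\mu_0,(\omega\Theta)''+3c''\omega\Gamma]=0$. By continuity these equations hold for all $e$. They read
$$\Delta'=-G\beta',\qquad\gamma\beta''+2\gamma'\beta'+3\Delta c''=0. \tag{10}$$

Call an analytic function $\varphi$ on $U$ *subordinate* if $d\varphi\wedge d\beta=0$, and use the term componentwise for vectors. Near a point with $\nabla\beta\ne0$, this means that $\varphi$ is a function of $\beta$. The equation $d\Delta=-G\,d\beta$ and its exterior derivative show that $\Delta$ and $G$ are subordinate. Put
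$$V=\gamma\nabla\beta+3\Delta\nabla c,\qquad W=\nabla\gamma+3G\nabla c .$$
Polarising (10) in $e$ gives $dV_l=-W_l\,d\beta$ for each component $l$. Hence $V$ and $W$ are subordinate, and so is
$$\nabla(\Delta\gamma)=\Delta W-GV .$$

We claim that an analytic function $\varphi$ with subordinate gradient is affine. Otherwise there is a point where both $\nabla\beta$ and the Hessian of $\varphi$ are non-zero. Near it, $\nabla\varphi=h(\beta)$ for a curve $h$. Symmetry of the Hessian forces $\nabla\beta$ to be parallel to $dh/d\beta$. So the level set of $\beta$ through the point has constant normal direction, and is locally a hyperplane.

The function $G$ is constant on this piece of hyperplane. By analyticity, it is constant on the intersection of the hyperplane with $U$. This intersection contains a whole line on which $z$ is constant. On that line, $0<G\le\omega\int t^2p\,dt\to0$. This contradiction proves the claim.

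Consequently $\Delta\gamma=\omega^2[\Theta,\Gamma]$ is affine on $U$. Componentwise, $\Gamma\le\mu_2$ and $|\Theta|\le8\int|t|^3f\,dt$. So $\Delta\gamma$ tends to zero as $|y|\to\infty$ with $z$ fixed. Hence $\Delta\gamma\equiv0$, and $\gamma\equiv0$ by analyticity. Now $\nabla c=W/(3G)$ is subordinate. By the claim, $c$ is affine on $U$, and therefore everywhere. ∎

The next argument is the one behind Eaton's [7] characterisation of spherical distributions.

**Proposition 1.** *There are affine coordinates $x=(z,w)$ in which $g$ depends only on $z$, and $f$ only on $z$ and $|w|^2$.*

*Proof.* Choose coordinates such that $X$ has mean zero and identity covariance matrix under $P$. By Lemma 3, after a rotation $g$ depends only on the first coordinate $z$.

Let $v$ be any unit vector orthogonal to the $z$-axis. Apply Lemma 3 with $t=v\cdot x$ and $y=x-tv$. The conditional mean $c(y)$ of $t$ under $P$ is affine, while $t$ is centred and uncorrelated with $y$. Hence $c=0$, and both components of $\mu_1$ vanish. Taking Fourier transforms gives $\partial_v\widehat f(\xi)=0$ for all $\xi\perp v$. Thus $\widehat f(\xi_1,\cdot)$ is constant on the spheres about the origin of $\mathbb R^{d-1}$, which implies the assertion. ∎

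### 4.2 The Two Families

From now on we use the coordinates of Proposition 1 and write $f(z,\rho)$ with $\rho=|w|^2$. Subscripts $z,\rho,\sigma$ denote partial derivatives. For $\rho>0$ and $\sigma\ge0$, let
$$N(z,\rho,\sigma)=\int f\big(z+\sqrt\sigma\,t,\ \rho+t^2\big)\,dt .$$
This is a smooth even function of $\sqrt\sigma$, so it is smooth in $\sigma\ge0$. At $\sigma=0$ it is the Abel transform $\varphi\mapsto\int\varphi(\rho+t^2)\,dt$ of $f(z,\cdot)$. That transform is injective on rapidly decreasing continuous functions, since applying it twice gives $\pi\int_\rho^\infty\varphi$.

**Lemma 4.** *There are an open interval $J$, a rectangle $\mathcal R=J\times[0,\sigma_0)$ and smooth functions $\omega>0$ and $\nu$ of $(z,\sigma)\in\mathcal R$, with $\omega(z,0)=|g'(z)|^{-1/2}$, such that*
$$H=N/\omega,\qquad\kappa=\omega_{zz}/\omega,\qquad E=\nu_\sigma+\nu\nu_z$$
*satisfy*
$$\omega_\sigma+\nu\omega_z=\tfrac12\nu_z\omega,\qquad H_z=2\nu H_\rho, \tag{11}$$
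$$\kappa H+4\nu_zH_\rho+4\nu^2H_{\rho\rho}+4H_{\sigma\rho}=0, \tag{12}$$
$$\kappa_zH+4\nu_{zz}H_\rho+8EH_{\rho\rho}=0. \tag{13}$$
*For each $(z,\sigma)\in\mathcal R$, the two components of $H$ are linearly independent functions of $\rho$.*

*Proof.* Along the curve of integration, the derivative of $f_z$ with respect to $t$ is $\sqrt\sigma f_{zz}+2tf_{z\rho}$. Its integral is zero, which gives
$$N_{zz}+4N_{\sigma\rho}=0. \tag{14}$$
Let $M=\int_\rho^\infty N\,d\rho'$. Define $N^*$ and $M^*$ in the same way with $gf$ in place of $f$. Up to a positive factor, $N$ is the integral of $f$ over a line. Likewise, $M$ is its integral over the three-dimensional flat
$$\big\{(z+\sqrt\sigma\,t_1,\ t_1,\ t_2,\ t_3,\ \sqrt\rho,\ 0,\dots,0):t_1,t_2,t_3\in\mathbb R\big\}.$$
Both flats are balanced. Hence $M^*=\alpha M$ for a scalar function $\alpha$, and $N^*=\alpha N-\alpha_\rho M$ is parallel to $N$. This gives $\alpha_\rho[N,M]=0$.

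At $\sigma=0$ we have $\alpha=g$ and $N=\mu_0$, and integration by parts gives $M=2\mu_2$. By Lemma 3, there is a point $(z_*,\rho_*,0)$ with $[N,M]\ne0$ and $\alpha_z\ne0$. Choose $\mathcal R$ so small that both inequalities hold at $(z,\rho_*,\sigma)$ for all $(z,\sigma)\in\mathcal R$. The first inequality gives the asserted linear independence. By analyticity in $(z,\rho)$, it also gives $\alpha_\rho=0$ for $\sigma<\sigma_0$.

Thus both $N$ and $N^*=\alpha(z,\sigma)N$ solve (14). It follows that
$$\alpha_{zz}N+2\alpha_zN_z+4\alpha_\sigma N_\rho=0 .$$
With $\omega=|\alpha_z|^{-1/2}$ and $\nu=-\alpha_\sigma/\alpha_z$, this is the second equation of (11). The first follows by differentiating $\alpha_\sigma+\nu\alpha_z=0$ with respect to $z$. Substituting $N=\omega H$ in (14) and using (11) gives (12).

Finally, the operator $\partial_z-2\nu\partial_\rho$ commutes with $\partial_\rho$, annihilates $H$, and maps $H_\sigma$ to $2\nu_\sigma H_\rho$. Applying it to (12) gives (13). ∎

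We shall use the linear independence as follows. If $aH_\rho+bH=0$ with coefficients that do not depend on $\rho$, then $a=b=0$. The same holds with $H_\rho$ in place of $H$, because $H\to0$ as $\rho\to\infty$.

**Proposition 2.** *If $E(z,0)=0$ for all $z\in J$, then the shift is of logistic type in suitable affine coordinates.*

*Proof.* We work at $\sigma=0$. By (13), $\kappa$ is constant and $\nu$ is affine on $J$. Extend $\omega$ to $\mathbb R$ as a solution of $\omega''=\kappa\omega$. Since $\omega^2g'$ is constant on $J$, the function $g\omega$ solves the same equation on $J$, and hence on $\mathbb R$ by analyticity.

The solutions $\omega$ and $g\omega$ are linearly independent, so they have no common zero. Thus $\omega>0$ on $\mathbb R$, and $(1-g)\omega$ and $g\omega$ are independent positive solutions. This requires $\kappa=\lambda^2>0$. The two solutions have the form $a_ie^{\lambda z}+b_ie^{-\lambda z}$ of Example 1, and their sum $\omega$ tends to infinity at both ends of $\mathbb R$.

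Let $\varphi$ be a polynomial of degree at most two with $\varphi'=2\nu$ on $J$. By (11), injectivity of the Abel transform and analyticity,
$$(f/\omega)_z=\varphi'\,(f/\omega)_\rho\qquad\text{on }\mathbb R\times(0,\infty).$$
So $f/\omega$ is constant on the connected components of the curves $\rho+\varphi(z)=s$ in this half-plane.

If $\varphi$ were bounded above on a half-line, then for large $s$ one such component would extend over that half-line. Along it $f$ would be unbounded, which is impossible. Hence $\varphi$ is quadratic with positive leading coefficient, and the curves are connected. After an affine change of $z$ we have $\varphi(z)=z^2+\text{const}$. Then $f=\omega(z)\,\Phi(z^2+|w|^2)$, which is (2). ∎

**Proposition 3.** *If $E(z,0)\ne0$ for some $z\in J$, then the shift is of theta type in suitable affine coordinates.*

*Proof.* Shrink $\mathcal R$ so that $E\ne0$ throughout.

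*Step 1: Constant coefficients.* Equation (13) becomes
$$H_{\rho\rho}+s_1H_\rho+s_2H=0,\qquad s_1=\frac{\nu_{zz}}{2E},\quad s_2=\frac{\kappa_z}{8E}. \tag{15}$$
Applying $\partial_z-2\nu\partial_\rho$ gives $(s_1)_zH_\rho+(s_2)_zH=0$. By (12), $H_{\sigma\rho}$ also solves (15). Differentiating (15) with respect to $\sigma$ and $\rho$ therefore gives $(s_1)_\sigma H_{\rho\rho}+(s_2)_\sigma H_\rho=0$. Hence $s_1$ and $s_2$ are constant.

The components of $H$ span the solution space of (15) and tend to zero. So $s_1,s_2>0$, and in particular $\kappa_z\ne0$.

*Step 2: The ratio three.* Put $\tau=4s_2/s_1$. By (15),
$$\kappa=\tau\nu_z+\kappa_0(\sigma)$$
for some function $\kappa_0$. Let $\mathcal D=\partial_\sigma+\nu\partial_z$. Differentiate $\mathcal D\nu=\nu_{zz}/(2s_1)$ once, and the first equation of (11) twice, with respect to $z$. This gives
$$\mathcal D\nu_z=-\nu_z^2+\frac{\nu_{zzz}}{2s_1},\qquad\mathcal D\kappa=-2\nu_z\kappa+\frac{\nu_{zzz}}{2}. \tag{16}$$
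Substitute $\nu_z=(\kappa-\kappa_0)/\tau$ and eliminate $\mathcal D\kappa$. We obtain
$$\eta\,\kappa_{zz}=2\kappa^2+C(\sigma),\qquad\eta=1-4s_2/s_1^2, \tag{17}$$
for some function $C$. Since $\kappa_z\ne0$, we have $\eta\ne0$.

Integrating (17) gives $\kappa_z^2=\Pi(\kappa,\sigma)$, where $\Pi$ is a cubic in $\kappa$ with constant leading coefficient $4/(3\eta)$. By (16) and (17), $\mathcal D\kappa=\Xi(\kappa,\sigma)$, where $\Xi$ has degree at most two in $\kappa$. Its coefficient of $\kappa^2$ is $\xi=(\eta^{-1}-2)/\tau$.

Now $\mathcal D\kappa_z=(\Xi_\kappa-\nu_z)\kappa_z$. Applying $\mathcal D$ to $\kappa_z^2=\Pi$ therefore yields
$$2\Big(\Xi_\kappa-\frac{\kappa-\kappa_0}{\tau}\Big)\Pi=\Pi_\sigma+\Pi_\kappa\,\Xi .$$
For fixed $\sigma$, the values of $\kappa$ fill an interval, so this is an identity of polynomials in $\kappa$. The coefficients of $\kappa^4$ give $4\xi-2/\tau=3\xi$. Hence $\eta=1/4$, and the characteristic roots of (15) are $-r_0$ and $-3r_0$, with $r_0=s_1/4$.

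*Step 3: The form of the densities.* At $\sigma=0$, write $H=H_1(z)e^{-r_0\rho}+H_3(z)e^{-3r_0\rho}$. By (11), $H_j'=-2jr_0\nu H_j$ for $j=1,3$. So $H_1$ and $H_3$ are constant vectors multiplied by $h$ and $h^3$ respectively, for one positive function $h(z)$. The two vectors are linearly independent by Lemma 4.

Put $u=\omega h$, so that $\omega h^3=u^3|g'|$. Inverting the Abel transform and rescaling $w$, we find independent vectors $\mathbf a,\mathbf b$ with
$$f=u\,\mathbf a\,e^{-|w|^2}+u^3g'\,\mathbf b\,e^{-3|w|^2}\qquad\text{for }z\in J .$$
Extend $u$ to $\mathbb R$ as the coefficient of $\mathbf a$ in $f(z,0)$. By analyticity, the formula then holds on $\mathbb R^d$. This is (4), with $u_0=(1-g)u$, $u_1=gu$ and $\theta=u^2g'$.

*Step 4: The functional equation.* The derivation of (6) used only (4). Apply it to the balanced line $t\mapsto(z+\sqrt\sigma\,t,t,0,\dots,0)$, for which $r(\zeta)=(\zeta-z)^2/\sigma$. With $\zeta=s-3t$ and $\zeta'=s+t$, we obtain
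$$\iint K(s-3t,s+t)\,\theta(s+t)\,e^{-12t^2/\sigma}\,e^{-4(s-z)^2/\sigma}\,dt\,ds=0$$
for all $z\in\mathbb R$ and $\sigma>0$. Gaussian convolution is injective, so the integral over $t$ vanishes for all $s$ and $\sigma$. By uniqueness of Laplace transforms, $K(s-3t,s+t)\theta(s+t)$ is odd in $t$. As $K$ is antisymmetric, this means
$$K(s-3t,s+t)\,\theta(s+t)=K(s-t,s+3t)\,\theta(s-t).$$

For $s\in J$, put $B(s,t)=K(s-2t,s+2t)/\theta(s)$. The last equation says that $B(s-t,t)=B(s+t,t)$ for small $t$. Expand $B(s,t)=\sum_nB_n(s)t^n$. If $B_0,\dots,B_{n-1}$ are constant, then the coefficient of $t^{n+1}$ in $B(s+t,t)-B(s-t,t)$ is $2B_n'(s)$. By induction all $B_n$ are constant, so $B$ does not depend on $s$.

This proves (5) for $z\in J$, and then for all $z$ by analyticity. The function $\psi$ is odd because $K$ is antisymmetric. ∎

We can now state the main result.

**Theorem 1.** *Under Assumption 1, let $d\ge5$ and let the shift be non-trivial. Suppose that the posterior $g$ is constant in at least one direction. Then the following statements are equivalent:*

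*(i) All linear maps of rank $d-1$ and of rank $d-3$ preserve covariate shift.*

*(ii) The shift is linearly robust.*

*(iii) The shift is linearly robust and $P[A_1]=Q[A_1]$.*

*(iv) After an invertible affine transformation of the covariates, the shift is of logistic type (2) or of theta type (4), (5).*

*Proof.* If (i) holds, then so does Assumption 2, and Propositions 2 and 3 give (iv). By Examples 1 and 2, (iv) implies that all flats are balanced, including $\mathbb R^d$. This is (iii). The implications from (iii) to (ii) and from (ii) to (i) are immediate. ∎

## 5 Discussion of Theorem 1

The condition on $g$ says that some linear map of rank less than $d$ is sufficient. This is the basic premise of sufficient dimension reduction (Li [11]; Adragni and Cook [1]). In that literature, linearity of the conditional means of the covariates is a common additional assumption. Here it is derived, in Lemma 3, for the directions in which $g$ is constant.

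For the usual binary regression models, the theorem singles out one link function.

**Corollary 1.** *Under Assumption 1, let $d\ge5$ and let $g$ be a monotone function of a linear score. Then every non-trivial linearly robust shift is of logistic type in suitable affine coordinates. In particular, if $g$ is a non-constant probit posterior, the shift is linearly robust only if $p=q$.*

*Proof.* We exclude the case of Proposition 3. In that case $\kappa_z\ne0$ on $J$ at $\sigma=0$, and $\kappa_{zz}-8\kappa^2$ is constant there by (17). Write $g'^2=R(g)$ on $J$, so that $\omega=R(g)^{-1/4}$. Using $\partial_z^2=R\,\partial_g^2+\frac12R'\,\partial_g$, we compute
$$\kappa=\frac{3R'^2}{16R}-\frac{R''}{4},\qquad\kappa_{zz}-8\kappa^2=-\frac18\big(2RR^{(4)}-2R'R'''+R''^2\big).$$
The derivative of the last expression with respect to $g$ is $-RR^{(5)}/4$. So $R$ is a polynomial of degree at most four. By analyticity, $g'^2=R(g)$ and $g''=R'(g)/2$ on $\mathbb R$.

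As $g$ is monotone and bounded, it has two distinct limits $g_-$ and $g_+$. Both $R$ and $R'$ must vanish at these values. Hence $R(g)$ is a multiple of $(g-g_-)^2(g_+-g)^2$, and $g$ has the form (3). But then $\omega$ is a multiple of $\cosh\lambda(z-\bar z)$ and $\kappa$ is constant, a contradiction.

The last assertion follows because the normal distribution function is not of the form (3). ∎

**Example 3.** Consider the binormal source of [14] in dimension $d\ge5$, with class-conditional distributions $\mathcal N(\pm\mu,I)$ and $\mu\ne0$. Under Assumption 1, the shift is linearly robust if and only if $q/p$ is a function of $|x|$.

Sufficiency is Example 1. Conversely, for a non-trivial robust shift, Corollary 1 gives (2) in some affine coordinates $\tilde x$. Since $p_1/p_0$ takes all positive values, the two exponential factors in (2) are multiples of $e^{\lambda\tilde z}$ and $e^{-\lambda\tilde z}$. So $\sqrt{p_0p_1}$ is a function of $|\tilde x|$. It is also a multiple of $e^{-|x|^2/2}$. Hence $|\tilde x|$ and $|x|$ have the same level sets. ∎

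We have not classified the linearly robust shifts whose posterior is constant in no direction. Such shifts exist: exchange the roles of class and dataset in Example 1. They are nevertheless exceptional, as an arbitrarily small change of the posterior removes them.

**Proposition 4.** *Let $d\ge5$ and let $p_0,p_1$ be any source densities as in Assumption 1. There is a polynomial $\varphi$ with the following property. For all sufficiently small $\varepsilon>0$, the source with densities $p_0-\varepsilon\varphi p_0p_1$ and $p_1+\varepsilon\varphi p_0p_1$ admits no linearly robust shift that satisfies Assumption 1 and has $q\ne p$.*

*Proof.* For $t\in\mathbb R^2$, write $\bar t=(1,t_1,t_2)$. To a $(d-2)\times3$ matrix $V$, assign the plane $\{(V\bar t,t):t\in\mathbb R^2\}$. Integrals over these planes with respect to $dt$ satisfy John's [10] equations $\partial_{ia}\partial_{kb}=\partial_{ib}\partial_{ka}$, where $\partial_{ia}=\partial/\partial V_{ia}$. This follows by differentiating under the integral sign.

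For a linearly robust shift, the integrals of $p,p_1,q,q_1$ have the form $u,u\alpha,u\beta,u\alpha\beta$. Apply John's equations to $u\,(\alpha-\alpha(V_0))(\beta-\beta(V_0))$ at $V_0$. The gradient matrices $A$ of $\alpha$ and $B$ of $\beta$ at $V_0$ then satisfy
$$A_{ia}B_{kb}+A_{kb}B_{ia}=A_{ib}B_{ka}+A_{ka}B_{ib}.$$
Suppose $A$ has rank three. After changes of bases, $A_{ia}=\delta_{ia}$. The equations give $B_{ii}+B_{kk}=0$ for distinct $i,k\le3$, so these diagonal entries vanish. Choosing $i=a\notin\{k,b\}$ then gives $B_{kb}=0$ for all $k,b$.

Rank three is an open condition, so $\beta$ is constant on an open set. By analyticity in the offset, the marginal densities of $p$ and $q$ agree for an open set of directions of planes. Their Fourier transforms are analytic and agree on an open set. Hence $p=q$.

It remains to achieve rank three. Take $\varphi(y,t)=\sum_{i\le3}y_i\bar t_i$. For small $\varepsilon$, the perturbed densities satisfy the conditions of Assumption 1. At $V_0=0$, the perturbation adds $\varepsilon/u(0)$ times the invertible Gram matrix $\big(\int\bar t_i\bar t_a\,(p_0p_1)(0,t)\,dt\big)_{i,a}$ to the upper $3\times3$ block of $A$. So the determinant of this block is a non-zero polynomial in $\varepsilon$. ∎

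## 6 Consequences for Class Prior Estimation

If $L$ preserves covariate shift, then the target prior can be computed from the reduced covariates by averaging posteriors, as proposed by Bella et al. [3]:
$$Q[A_1]=E_Q\big[P[A_1\,|\,\sigma(LX)]\big].$$
By Theorem 1, this justification is available for all $L$ only if the prior has not changed. The structural assumption may be placed on either the posterior or the density ratio.

**Corollary 2.** *Under Assumption 1, let $d\ge5$, and suppose that $g$ or $q/p$ is constant in at least one direction. If $P[A_1]\ne Q[A_1]$, then for $k=d-1$ or $k=d-3$ there is a non-empty open set of linear maps $\mathbb R^d\to\mathbb R^k$ that do not preserve covariate shift.*

*Proof.* The shift is non-trivial because the priors differ. If $g$ is constant in some direction, then by Theorem 1 some line or three-dimensional flat is not balanced. By continuity, the same holds for all nearby flats.

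If $q/p$ is constant in some direction, exchange the roles of class and dataset. That is, normalise $(p_0,q_0)$ to a new source distribution and $(p_1,q_1)$ to a new target distribution. This pair satisfies Assumption 1 with posterior $q/(p+q)$. By (1), it has the same balanced flats as the original pair. So the first case applies. ∎

The conclusion is not a formal consequence of linear robustness. The following example lies outside our assumptions.

**Example 4.** Let $X'$ have different positive spherical densities on the open unit ball under $P$ and under $Q$. Put $X=X'/(2+X'_1)$ and $g(x)=(1+x_1)/2$.

For $v\ne0$, the condition $v\cdot X=s$ describes a hyperplane $F$ in the space of $X'$. The conditional density of $X'$ on $F$ is proportional to the spherical density times $2+x'_1$. Hence the conditional mean of $X$ is $x^0/(2+x^0_1)$, where $x^0$ is the point of $F$ nearest to the origin. This is the same under $P$ and $Q$. Since $g$ is affine, all maps of rank one preserve covariate shift.

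However, the mean of $X'_1/(2+X'_1)$ on a sphere strictly decreases with the radius, by concavity. So the two densities can be chosen such that $P[A_1]\ne Q[A_1]$. For $d=2$, this is a linearly robust shift that changes the class priors. ∎

## 7 Conclusions

We have determined the pairs of distributions for which covariate shift survives all linear reductions of the covariates, for regular densities in five or more dimensions and posteriors with a proper sufficient linear reduction. The non-trivial pairs are of logistic type or of theta type, and only the former occurs for monotone link functions. In all cases the class priors stay fixed. Within this setting, therefore, whenever the class priors change, the validity of the covariate shift assumption depends on which linear features are used.

The classification remains open in dimensions below five, for non-analytic densities, and for pairs in which neither the posterior nor the density ratio is constant in any direction.
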